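# Hidden concave constraints in the Karush–John conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumaier and Schichl showed that the multipliers of concave constraints may be left out of the nontriviality requirement in the Karush–John conditions. We ask how much concavity auxiliary variables can create, when the given constraint functions are written near a feasible point as Φ∘G with convex Φ. In the class C¹, the constraint qualification of Neumaier and Schichl can be achieved in this way if and only if the point is pseudonormal. For 0 < α, β ≤ 1, it can be achieved with Φ ∈ C^{1,α} and G ∈ C^{1,β} for all smooth pseudonormal systems if and only if (1+α)(1+β) ≤ 2. For a fixed Jacobian in at least two variables, this restriction disappears precisely when the cone of singular multipliers is simplicial. A pseudonormal quadratic system either admits quadratic Φ and G or is subject to exactly this threshold.

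## 1 Introduction

The Karush–John conditions hold at every local solution of a smooth nonlinear program, but they say nothing about the objective when its multiplier vanishes. Constraint qualifications, such as that of Mangasarian & Fromovitz [12], exclude this case. Neumaier & Schichl [14] (see also [16]) showed that less is needed when some constraints are *concave*, that is, of the form C(x) ≥ 0 with convex C. One can then require that the remaining multipliers do not all vanish.

Concavity, however, depends on the formulation, and global solvers routinely reformulate a problem by giving names to subexpressions. If c = Φ∘G with convex Φ, then c(x) ≥ 0 becomes the concave constraint Φ(s) ≥ 0 together with the equation s = G(x). Ordinary slack variables correspond to Φ(s) = s and gain nothing. How much does the best choice of Φ and G gain?

We answer this question locally, near a given feasible point. Section 3 determines all multiplier rules obtainable with continuously differentiable Φ and G. In particular, the constraint qualification of [14] can be achieved exactly when the point is *pseudonormal* in the sense of Bertsekas & Ozdaglar [3]. Pseudonormality covers both concave constraints and the Mangasarian–Fromovitz condition, and it also follows from second and higher order conditions; see Benko et al. [2]. Thus all these cases reduce to that of [14].

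Section 4 shows that this reduction has a sharp price. Write p = 1+α and q = 1+β for the Hölder orders of Φ and G, where 1 < p, q ≤ 2. The reduction is possible for all smooth pseudonormal systems if and only if pq ≤ 2. The best common order is therefore √2, and four quadratic constraints already force this bound. We also determine the Jacobians, in at least two variables, for which the restriction disappears. Section 5 shows that even for such Jacobians, Φ and G cannot always both be C².

The closest earlier work on such factorizations concerns changes of variables. Craven [6] observed that a convex function remains invex, in the sense of Hanson [11], after a change of variables; see [7] for a survey. By the Lemma of Farkas, pseudonormality is local invexity at the given point. Our first result is thus a converse to Craven's observation. This converse is false for changes of variables (Example 4.5) and becomes true with auxiliary variables. To our knowledge, neither this characterization nor the smoothness threshold has appeared before.

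## 2 Known results

Inequalities between vectors and convexity of vector functions are understood componentwise. Our starting point is Theorem 3.1 and Corollary 3.2 of [14].

**2.1 Theorem. (Refined Karush–John conditions)**
*Let x̂ be a local minimizer of f subject to C(x) ≥ 0, F(x) = 0, where f, C, F are C¹ and C is convex near x̂. Then there are κ ≥ 0, y ≥ 0 and z with*

$$\kappa\nabla f(\hat x)=C'(\hat x)^Ty+F'(\hat x)^Tz,\qquad y^TC(\hat x)=0,\qquad(\kappa,z)\neq0 .$$

*One may take κ = 1 under the constraint qualification*

$$C'(\hat x)^Ty+F'(\hat x)^Tz=0,\quad y\ge0,\quad y^TC(\hat x)=0\quad\Longrightarrow\quad z=0. \tag{1}$$

From now on we consider a system c(x) ≥ 0 of m continuously differentiable constraints in n variables. Equations are written as pairs of inequalities. We move the point of interest to the origin and drop inactive constraints, so that c(0) = 0. Functions need only be defined near the origin, and neighborhoods are shrunk without mention. Put

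$$A=c'(0),\qquad \Lambda=\{y\ge0\mid A^Ty=0\}.$$

The polyhedral cone Λ consists of the *singular multipliers*. The system is *pseudonormal* [3] if yᵀc has a local minimum at 0 for every y ∈ Λ.

A cone is *simplicial* if it is generated by linearly independent vectors; this includes {0}. It is *proper* if it is closed, convex and pointed and spans its ambient space. Besides the Lemma of Farkas, we use the following three results.

**2.2 Theorem. (Fefferman & Phong [8]; see also Guan [10])**
*A nonnegative C^∞ function on an open subset of ℝⁿ is locally a finite sum of squares of C^{1,1} functions.*

**2.3 Theorem. (Aubrun et al. [1, Corollary 1])**
*Let K₁, K₂ be finite-dimensional proper cones, neither of them simplicial. Then some linear map sending K₁ into K₂ is not a sum of rank one linear maps sending K₁ into K₂.*

**2.4 Theorem. (Choi & Lam [5])**
*The form*

$$Q(x)=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2+x_4^4-4x_1x_2x_3x_4$$

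*is nonnegative, but it is not a sum of squares of quadratic forms.*

We say that a function has *order* 1 if it is C¹, and *order* r ∈ (1,2] if it is C^{1,r−1}. Thus order 2 means C^{1,1}, not C². The letter K denotes varying constants.

If h ≥ 0 has order r > 1 and h(0) = 0, then near the origin we have the Glaeser type inequality (cf. [9])

$$|h'(x)|\le K\,h(x)^{1-1/r}. \tag{2}$$

This is clear where h(x) = 0. Elsewhere, a step of length τ = h(x)^{1/r} against the gradient gives 0 ≤ h(x) − τ|h′(x)| + Kτ^r, and (2) follows.

## 3 Splitting off concave constraints

A *splitting* of c is a representation c = Φ∘G near 0, where G and Φ are C¹, G(0) = 0, and Φ is convex near 0. The number of components of G is arbitrary. We speak of a *(p,q)-splitting* if Φ has order p and G has order q. Throughout, B = Φ′(0). Since A = BG′(0), we have ker Bᵀ ⊆ ker Aᵀ.

Let 0 be a local minimizer of f subject to c(x) ≥ 0, and apply Theorem 2.1 to the equivalent program

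$$\min f(x)\quad\text{s.t.}\quad\Phi(s)\ge0,\quad G(x)-s=0. \tag{3}$$

The derivatives with respect to s give z = Bᵀy. What remains is

$$\kappa\nabla f(0)=A^Ty,\qquad \kappa\ge0,\quad y\ge0,\qquad \kappa>0\ \text{ or }\ y\notin\ker B^T. \tag{4}$$

The constraint qualification (1) for (3) becomes

$$B^Ty=0\quad\text{for all }y\in\Lambda. \tag{5}$$

We call a splitting *regular* if it satisfies (5). The rule (4) depends on the splitting only through the subspace ker Bᵀ, so we must find out which subspaces occur.

**3.1 Theorem. (Attainable multiplier rules)**
*Let N be a subspace of ker Aᵀ. A splitting with ker Bᵀ = N exists if and only if*

$$y^Tc\ \text{ has a local minimum at }0\text{ for every }y\in N\text{ with }y\ge0. \tag{6}$$

*If (6) holds, c has order r ∈ (1,2], and p, q > 1 satisfy pq ≤ r, then it can be chosen as a (p,q)-splitting.*

We need two lemmas and the following elementary fact.

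(∗) Let g be continuous, zero on a closed set Z, and C¹ off Z. If g′(x) → 0 whenever x ∉ Z tends to a point of Z, then g is C¹, with g′ = 0 on Z.

To see this, take z ∈ Z and x ∉ Z, and apply the mean value theorem to the part of the segment from z to x after its last point in Z.

For roots of a single function, estimates like the next one are known; see Ray & Schmidt-Hieber [15].

**3.2 Lemma.**
*Let h = (h₁,…,h_k) ≥ 0 have order r ∈ [1,2], with h(0) = 0. Let ψ be positively homogeneous of degree σ and C² near ℝ₊ᵏ∖{0}, with ψ(0) = 0. If r = σ = 1, or if 1/r < σ ≤ 1, then ψ∘h has order σr, and its derivative vanishes on Z = {h = 0}.*

*Proof.* Off Z, the derivative is D = ψ′(h)h′. We put D = 0 on Z. If r = σ = 1, then ψ′ is bounded and h′ vanishes on Z, so (∗) applies.

Now let r > 1, and put δ = (h₁+…+h_k)^{1/r}. By (2), |h′| ≤ Kδ^{r−1}. Hence δ′ is bounded off Z, and δ has a Lipschitz constant L > 0 on a small ball. By homogeneity, off Z,

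$$|\psi'(h)|\le K\delta^{r(\sigma-1)},\qquad|\psi''(h)|\le K\delta^{r(\sigma-2)},\qquad|D|\le K\delta^{\sigma r-1}.$$

By (∗), ψ∘h is C¹ with derivative D.

Take points x, x′ of the ball at distance d > 0. If δ(x) ≤ 2Ld, both |D(x)| and |D(x′)| are at most Kd^{σr−1}. Otherwise δ lies between δ(x)/2 and 3δ(x)/2 on the segment from x to x′, and

$$|D(x)-D(x')|\le K\delta(x)^{\sigma r-2}d+K\delta(x)^{\sigma r-r}d^{\,r-1}\le Kd^{\,\sigma r-1},$$

because neither exponent of δ(x) is positive. ∎

The second lemma combines Fourier–Motzkin elimination with a version of the classical formula for Riesz decompositions; cf. Nagel & Rudin [13]. For r ∈ [1,2], let X_r be the space of functions of order r whose value and derivative vanish at 0.

**3.3 Lemma.**
*Let M be a constant m×k matrix and b ∈ X_rᵐ. If Mv ≤ b(x) is solvable for every x near 0, then some v ∈ X_rᵏ satisfies Mv(x) ≤ b(x) near 0.*

*Proof.* We first show that for finite families in X_r with aᵢ ≤ bⱼ for all i, j, some v ∈ X_r satisfies aᵢ ≤ v ≤ bⱼ for all i, j.

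Suppose there are no bⱼ. For r > 1, take v = K|x|^r. For r = 1, take v(x) = ∫₀^{|x|} μ(τ)dτ, where μ(τ) is the largest value of the |aᵢ′| on the closed ball of radius τ. The case without any aᵢ is symmetric.

For two functions on each side, possibly repeated, put hᵢⱼ = bⱼ − aᵢ ≥ 0 and

$$E=b_1+b_2-a_1-a_2=\tfrac12\sum_{i,j}h_{ij}.$$

Where E = 0, all four functions agree, and we let v be their common value. Elsewhere let v = (b₁b₂ − a₁a₂)/E. Then

$$v-a_i=\frac{h_{i1}h_{i2}}{E}\ge0,\qquad b_j-v=\frac{h_{1j}h_{2j}}{E}\ge0 .$$

Lemma 3.2 with σ = 1 gives v − a₁ ∈ X_r, so v ∈ X_r. Repeatedly replacing two lower functions by such a v settles the case of two upper functions and any number of lower ones. Repeatedly replacing two upper functions then settles the general case.

We now prove the lemma by induction on k, the case k = 0 being trivial. The rows involving v_k give lower and upper bounds for v_k. Each bound is an element of X_r plus a linear form in v₁,…,v_{k−1}. Replace these rows by the inequalities saying that no lower bound exceeds an upper bound. This gives a pointwise solvable system of the same type in k−1 unknowns. Solve it by induction, substitute the solution into the bounds, and choose v_k ∈ X_r between them. ∎

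*Proof of Theorem 3.1.* Suppose ker Bᵀ = N, and let y ∈ N, y ≥ 0. The convex function yᵀΦ vanishes at 0 together with its derivative. It is therefore nonnegative, and (6) follows.

Conversely, assume (6), and let c have order r ∈ [1,2]. Choose a matrix M with ker Mᵀ = N. Its range contains that of A, so A = MT for some T. Put b(x) = c(x) − Ax, so that b ∈ X_rᵐ.

The cone of nonnegative vectors in N is finitely generated. Hence on one neighborhood of 0 we have yᵀb(x) = yᵀc(x) ≥ 0 for all y ≥ 0 with Mᵀy = 0. By the Lemma of Farkas, Mv ≤ b(x) is solvable there. Take v from Lemma 3.3, and put u(x) = Tx + v(x) and h = b − Mv. Then

$$c=Mu+h,\qquad h\ge0,\qquad h\in X_r^m. \tag{7}$$

It suffices to write hᵢ = θ∘gᵢ, where θ and gᵢ are C¹, θ is convex, and θ(0) = θ′(0) = gᵢ(0) = 0. Indeed,

$$\Phi(u,s)=Mu+\big(\theta(s_1),\dots,\theta(s_m)\big)^T,\qquad G=(u,g) \tag{8}$$

is then a splitting with B = (M, 0).

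If p, q > 1 and pq ≤ r, take θ(s) = |s|^p and gᵢ = hᵢ^{1/p}. By Lemma 3.2, gᵢ has order r/p ≥ q. This proves the last assertion.

For r = 1, fix a small closed ball about 0. Let ω(τ) be the maximum of |hᵢ′(x)| over all i and all x in the ball with hᵢ(x) ≤ τ. This function is bounded and nondecreasing. Since hᵢ′ vanishes at the zeros of hᵢ, compactness gives ω(τ) → 0 as τ → 0. For τ > 0 define

$$\Omega(\tau)=\tau+\frac1\tau\int_\tau^{2\tau}\omega(t)\,dt,\qquad\chi(\tau)=\int_0^\tau\Omega(t)^{-1/2}\,dt ,$$

and put χ(0) = 0. The function Ω is continuous and increasing, tends to 0 at 0, and satisfies Ω ≥ ω and τ ≤ Ω(τ) ≤ τ + K. Thus χ is an increasing homeomorphism of [0,∞).

Put θ(s) = χ⁻¹(|s|). For s > 0, the derivative θ′(s) = Ω(θ(s))^{1/2} is increasing and tends to 0 as s → 0. So θ is convex and C¹, with θ(0) = θ′(0) = 0. Finally, gᵢ = χ∘hᵢ satisfies |gᵢ′| ≤ Ω(hᵢ)^{1/2} where hᵢ > 0, and is therefore C¹ by (∗). ∎

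**3.4 Corollary. (Pseudonormality is hidden concavity)**
*A C¹ system has a regular splitting if and only if it is pseudonormal. The splitting can then be chosen with ker Bᵀ = ker Aᵀ.*

*Proof.* For a regular splitting, ker Bᵀ contains Λ, so (6) gives pseudonormality. For the converse, take N = ker Aᵀ. ∎

The equality ker Bᵀ = ker Aᵀ says that (3) satisfies (1) even without the sign condition on y. This is the more restrictive row space qualification of [14, Corollary 3.3]. Once splittings are allowed, the two qualifications of [14] therefore have the same reach.

The corollary also marks the limit of the method. The constraints x₁ ≥ 0, −x₁e^{x₂} ≥ 0 admit Kuhn–Tucker multipliers whenever 0 is a local minimizer. They have no regular splitting, since y = (1,1) is singular and x₁(1 − e^{x₂}) changes sign near 0.

## 4 The smoothness of splittings

The construction (8) is of limited smoothness even for polynomial constraints. The next theorem shows that its exponents cannot be improved in general.

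**4.1 Theorem. (Critical smoothness)**
*Let n ≥ 2, let A be an m×n matrix, and let p, q ∈ (1,2]. Consider the pseudonormal systems c with c(0) = 0 and c′(0) = A.*

*(i) Let r ∈ (1,2] and Λ ≠ {0}. All such systems of order r have a regular (p,q)-splitting if and only if pq ≤ r.*

*(ii) All such systems of class C^∞ have a regular (p,q)-splitting if and only if pq ≤ 2 or Λ is simplicial. If neither condition holds, there is a quadratic counterexample.*

The negative assertions allow any number of auxiliary variables. They rest on the fact that above the threshold, the convexity of Φ survives composition with G on small scales.

**4.2 Lemma.**
*Let c = Φ∘G be a regular (p,q)-splitting with p, q ∈ (1,2], and put h = c − BG. Then h ≥ 0, and yᵀh = yᵀc for all y ∈ Λ.*

*Suppose that 1 < r < pq, and that y ∈ Λ satisfies yᵀc(x) = O(|x|^r). Then for each i with yᵢ > 0 we have hᵢ(x) = O(|x|^r) and, with ε = q − r/p > 0 and ρ small,*

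$$h_i(x+d)+h_i(x-d)-2h_i(x)\ge-K\rho^{\,r+\varepsilon}\qquad\text{for }|x|,|d|\le\rho. \tag{9}$$

*Proof.* The function Ψ(s) = Φ(s) − Bs is convex and nonnegative, and h = Ψ∘G. By (5), yᵀh = yᵀc on Λ. Hence 0 ≤ yᵢhᵢ ≤ yᵀc = O(|x|^r).

Applying (2) to Ψᵢ gives

$$|\Psi_i'(G(x))|\le Kh_i(x)^{1-1/p}\le K\rho^{\,r-r/p}.$$

By convexity of Ψᵢ, the left side of (9) is at least

$$\Psi_i'(G(x))\,\big(G(x+d)+G(x-d)-2G(x)\big).$$

The second factor has norm at most Kρ^q, and (9) follows. ∎

For a C² system, let Hᵢ be the Hessian of cᵢ at 0. Pseudonormality implies that ΣyᵢHᵢ is positive semidefinite for all y ∈ Λ. Above the threshold, more is required: there must be positive semidefinite matrices P₁,…,P_m with

$$\sum_iy_iH_i=\sum_iy_iP_i\qquad\text{for all }y\in\Lambda. \tag{10}$$

It suffices to impose (10) on a basis of the span of Λ, so this is a semidefinite feasibility problem. Semidefiniteness conditions of this type occur in Craven's second order analysis of invexity [6].

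**4.3 Theorem. (Second order test)**
*Let c be C².*

*(i) If c has a regular (p,q)-splitting with p, q ∈ (1,2] and pq > 2, then (10) has a positive semidefinite solution. The same holds if c∘φ is convex for a local C¹ diffeomorphism φ with φ(0) = 0.*

*(ii) Suppose that (10) has a positive definite solution, or that c is quadratic and (10) has a positive semidefinite solution. Then c has a regular splitting in which G is quadratic and Φ is as smooth as c. For quadratic c, Φ is quadratic too.*

*Proof.* (i) Let I be the union of the supports of the vectors in Λ. Since yᵀc(x) = O(|x|²) for y ∈ Λ, Lemma 4.2 applies with r = 2 to every i ∈ I. Thus the functions

$$k_i^\rho(z)=\rho^{-2}h_i(\rho z),\qquad i\in I,$$

are bounded on |z| ≤ 2, uniformly for small ρ.

Convolve them with a fixed smooth probability density supported in the unit ball. The convolutions have uniformly bounded derivatives of each order on |z| ≤ 1. By the Arzelà–Ascoli theorem, they converge there in C² to functions kᵢ, along some sequence ρ → 0.

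Dividing (9) by ρ², averaging and passing to the limit gives

$$k_i(d)+k_i(-d)-2k_i(0)\ge0\qquad(|d|\le1).$$

Hence Pᵢ = kᵢ″(0) is positive semidefinite. For y ∈ Λ we have, uniformly on |z| ≤ 2,

$$\sum_{i\in I}y_ik_i^\rho(z)=\rho^{-2}y^Tc(\rho z)\ \longrightarrow\ \tfrac12z^T\Big(\sum_iy_iH_i\Big)z .$$

Convolution does not change the Hessian of a quadratic function. So (10) holds, with Pᵢ = 0 for i ∉ I.

For the second assertion, a linear substitution lets us assume that φ′(0) is the identity. Then h(x) = c(φ(x)) − Ax is convex and nonnegative. For y ∈ Λ it satisfies yᵀh(x) = ½xᵀ(ΣyᵢHᵢ)x + o(|x|²). The same argument applies to this h.

(ii) Let Aᵢ be the ith row of A, and put

$$h_i(x)=c_i(x)-A_ix+\tfrac12x^T(P_i-H_i)x .$$

Then h′(0) = 0 and hᵢ″(0) = Pᵢ. Under either hypothesis, h is convex near 0. The function w = c − h is quadratic, and by (10) its values are orthogonal to Λ. Let Π be the orthogonal projector onto Λ^⊥. Then Φ(s,x) = Πs + h(x), G(x) = (w(x), x) is a splitting with B = (Π, 0), and it is regular. ∎

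*Proof of Theorem 4.1.* Theorem 3.1 with N = ker Aᵀ provides the splittings for pq ≤ r in (i) and for pq ≤ 2 in (ii). Three cases remain.

*Case 1: pq > r in (i).* Choose y ∈ Λ and i with yᵢ > 0. With eᵢ denoting a unit vector, put

$$c(x)=Ax+\gamma(x)e_i,\qquad\gamma(x)=x_1^2x_2^2|x|^{r-4},\quad\gamma(0)=0 .$$

The function γ is nonnegative, homogeneous of degree r and smooth away from 0. Hence c is pseudonormal and has order r.

If c had a regular (p,q)-splitting, summing (9) with the weights y would give

$$\gamma(x+d)+\gamma(x-d)-2\gamma(x)\ge-K\rho^{\,r+\varepsilon}\qquad(|x|,|d|\le\rho).$$

For x = ρ(e₁+e₂)/2 and d = ρ(e₁−e₂)/2, the left side is a fixed negative multiple of ρ^r. This is impossible for small ρ.

*Case 2: Λ is simplicial in (ii).* Let y¹,…,yˡ be linearly independent generators of Λ, and fix j. For every t > 0, the vector Σ_{k≠j} yᵏ − t yʲ lies in ker Aᵀ but not in Λ, so it has a negative component. Taking t small, we find an index i(j) at which yʲ is positive and all other generators vanish. Scale yʲ so that this component is 1. Then

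$$\Pi=\mathrm{Id}-\sum_je_{i(j)}(y^j)^T$$

satisfies yᵀΠ = 0 for all y ∈ Λ.

By pseudonormality and Theorem 2.2, (yʲ)ᵀc = |gʲ|² for vector functions gʲ of order 2, necessarily with gʲ(0) = 0. Therefore

$$\Phi(s,s^1,\dots,s^l)=\Pi s+\sum_j|s^j|^2e_{i(j)},\qquad G=(c,g^1,\dots,g^l)$$

is a regular (2,2)-splitting, and hence a regular (p,q)-splitting.

*Case 3: pq > 2 and Λ is not simplicial in (ii).* The cone Λ is proper in its span V. The cone of real positive semidefinite 2×2 matrices is proper and not simplicial. By Theorem 2.3, there is a linear map T from V to the symmetric 2×2 matrices that is positive semidefinite on Λ, but is not a sum of rank one maps with this property.

Extend T linearly to ℝᵐ, write x̄ = (x₁,x₂)ᵀ, and put

$$c_i(x)=A_ix+\tfrac12\bar x^TT(e_i)\bar x .$$

For y ∈ Λ we have yᵀc(x) = ½x̄ᵀT(y)x̄ ≥ 0, so c is pseudonormal. A regular (p,q)-splitting would give a positive semidefinite solution of (10), by Theorem 4.3. Its leading 2×2 blocks P̄ᵢ would satisfy T(y) = ΣyᵢP̄ᵢ on V. Each map y ↦ yᵢP̄ᵢ has rank at most one and is positive semidefinite on Λ. This contradicts the choice of T. ∎

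For an individual quadratic system, yᵀc(x) = ½xᵀ(ΣyᵢHᵢ)x for all y ∈ Λ. Theorems 3.1 and 4.3 therefore give a complete answer.

**4.4 Corollary. (Quadratic constraints)**
*For a quadratic system, exactly one of the following holds.*

*(i) ΣyᵢHᵢ fails to be positive semidefinite for some y ∈ Λ. Then there is no regular splitting.*

*(ii) ΣyᵢHᵢ is positive semidefinite for all y ∈ Λ, but (10) has no positive semidefinite solution. Then, for p, q ∈ (1,2], a regular (p,q)-splitting exists if and only if pq ≤ 2.*

*(iii) (10) has a positive semidefinite solution. Then there is a regular splitting with quadratic Φ and G.*

Case (ii) needs at least four constraints. Indeed, for m ≤ 3 the cone Λ has dimension at most two or is the whole orthant. It is then simplicial, and Case 2 above applies. Four constraints suffice.

**4.5 Example.** In ℝ³, consider

$$c_{1,2}(x)=x_3+3|x|^2\pm4(x_1^2-x_2^2),\qquad c_{3,4}(x)=-x_3+3|x|^2\pm8x_1x_2 .$$

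The cone Λ is generated by the vectors eᵢ + eⱼ with i ∈ {1,2} and j ∈ {3,4}. For these pairs, cᵢ + cⱼ ≥ (6 − 4√2)|x|² ≥ 0, so the system is pseudonormal.

Let qᵢ be the quadratic part of cᵢ. A positive semidefinite solution of (10) would satisfy P₁−H₁ = P₂−H₂ = H₃−P₃ = H₄−P₄. There would thus be a quadratic form R such that

$$q_1+R,\qquad q_2+R,\qquad q_3-R,\qquad q_4-R$$

are all nonnegative. Put f_± = (e₁ ± e₂)/√2. Since q₁(e₂) = q₂(e₁) = q₃(f₋) = q₄(f₊) = −1, we would obtain

$$2\le R(e_1)+R(e_2)=R(f_+)+R(f_-)\le-2 .$$

So this system has a regular (√2,√2)-splitting, and neither order can be raised without lowering the other. By Theorem 4.3(i), no C¹ change of variables makes all four constraints concave.

## 5 Twice differentiable splittings

For smooth pseudonormal systems with simplicial Λ, we obtained a quadratic Φ and a map G of class C^{1,1}. Bony et al. [4] showed that C^{1,1} cannot be replaced by C² in Theorem 2.2. The obstruction persists when the sum of squares is replaced by an arbitrary nonnegative convex C² function.

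**5.1 Theorem. (Failure in the class C²)**
*Let Q be the form in Theorem 2.4. The system*

$$t\ge0,\qquad Q(x)-t\ge0$$

*in ℝ⁵ is pseudonormal, and its cone Λ is a ray. It has no regular splitting in which both Φ and G are C².*

*Proof.* The cone Λ is generated by (1,1), and Q ≥ 0. This proves the first assertion.

Suppose that a regular C² splitting exists. Put Ψ = Φ₁ + Φ₂ and g(x) = G(x,0). Then Q = Ψ∘g, and Ψ is convex with Ψ(0) = 0 and Ψ′(0) = 0. Hence Ψ ≥ 0, its zero set Z in a small ball is convex, and Ψ′ vanishes on Z.

For ζ ∈ Z, differentiating Ψ′(τζ) = 0 at τ = 0+ gives Ψ″(0)ζ = 0. So the positive semidefinite square root S of ½Ψ″(0) satisfies Sζ = 0.

The zeros z₁ = e₁, z₂ = e₂, z₃ = e₃, z₄ = (1,1,1,1) of Q form a basis of ℝ⁴. For small x = Σξⱼzⱼ, each point g(4ξⱼzⱼ) lies in Z, and hence so does

$$\zeta(x)=\tfrac14\sum_{j=1}^4g(4\xi_jz_j).$$

Both g(x) and ζ(x) equal g′(0)x + O(|x|²), so g(x) − ζ(x) = O(|x|²). Taylor expansion of Ψ about ζ(x), with the continuity of Ψ″ at 0, gives

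$$Q(x)=|S(g(x)-\zeta(x))|^2+o(|x|^4)=|Sg(x)|^2+o(|x|^4).$$

The C² function Sg = S(g − ζ) is O(|x|²). Thus Sg(x) = w(x) + o(|x|²) for a vector w of quadratic forms. By homogeneity, Q = |w|², contradicting Theorem 2.4. ∎

All splittings considered here are local, depend on the point, and reproduce the given constraint functions exactly. We make no assertion about other descriptions of the same feasible set, or about one splitting valid on a whole search box.

For computation, the useful case is Theorem 4.3(ii). There a solution of the semidefinite system (10) yields explicit quadratic auxiliary variables, for which the refined Karush–John conditions become the Kuhn–Tucker conditions. If (10) has no positive semidefinite solution, Theorem 4.3(i) shows that no C² splitting achieves the qualification (1), however many variables it introduces.
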